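\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Herm}{\mathbb{H}}
\newcommand{\PT}{\mathcal{P}_{\mathbb{T}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{trace}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\h}{^{\mathrm{H}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rs}{\rho^\star}

\title{The Optimal Number of Pauli Settings\\ for Nonconvex Low-rank Quantum State Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
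A low-rank quantum state can be estimated by measuring $K$ random Pauli observables $M$ times each and fitting a factorized matrix to the averages. For a rank-$r$ state of $n$ qubits, Qin, Jameson, Gong, Wakin and Zhu proved that all second-order critical points of this nonconvex fit are accurate when $K\gtrsim 2^nrn^6$ and $M\lesssim K/n$. In this paper we show that, with a normalized and moderately wider factor, $K\gtrsim 2^nrn$ settings suffice for every $M$. We also show that this number is optimal up to a constant, for every rank and among all estimators. Our error bound is never of larger order than the earlier one, and it has no logarithmic factor when the rank is bounded or $K\gtrsim 2^nrn^2$. In particular, for bounded rank, a factor with $3r$ columns attains the optimal number of settings and the optimal number of state copies simultaneously. The restricted isometry property can fail at these sample sizes, so we replace it by an inequality anchored at the tangent space of the target state. The same inequality gives local linear convergence of Wirtinger gradient descent from $O(2^nrn)$ settings.
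\end{abstract}

\section{Introduction}

Quantum state tomography (QST) estimates the density matrix of a quantum system from measurements on many copies of it. For $n$ qubits this matrix has side length $D=2^n$, and an experiment has two costs. One is the number $K$ of measurement settings. The other is the number $KM$ of state copies, where $M$ is the number of repetitions per setting. When the state has rank $r\ll D$, a small random set of Pauli observables determines it \cite{GLFBE,Gross,Liu}. One can then search over a thin factor $U$ of the estimate $UU\h$ \cite{BM}, at the price of solving a nonconvex problem.

Qin, Jameson, Gong, Wakin and Zhu \cite{Qin} studied how this approach depends on $K$ and $M$. Their main theorem assumes $K\gtrsim rDn^6$ and $M\lesssim K/n$. It concludes that every second-order critical point of the least squares loss has Frobenius error $O\big(\sqrt{nrD^2/(KM)}\big)$. The same assumptions appear in the recent review \cite{Review}. They exclude experiments in which settings are expensive and repetitions are cheap, which leads to the following problem.

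\begin{center}
\fbox{\parbox{0.85\textwidth}{\centering {\bf Question}: How few Pauli settings make every second-order critical point accurate,\\ and how many state copies are needed at that number of settings?}}
\end{center}

\paragraph{Main results}
We keep the measurement model and the loss of \cite{Qin}. We normalize the factor so that $UU\h$ is a physical state, and we give it $p>r$ columns. Define
\begin{equation}\label{eq:g}
g(K)=1+\min\Big\{r,\ \frac{rDn^2}{K}\Big\},\qquad \bar r=\min\{r,\sqrt n\}.
\end{equation}

\begin{theorem}[informal version of Theorems \ref{thm:main} and \ref{thm:lower}]
Fix an $n$-qubit state of rank at most $r$. Draw $K\gtrsim 2^nrn$ Pauli observables and measure each of them $M\ge1$ times, with $KM\gtrsim g(K)4^nr/\epsilon^2$. With high probability, every second-order critical point of the least squares loss over normalized factors of width $p\gtrsim r\sqrt n+n\sqrt r$ is within $\epsilon$ of the state in Frobenius norm. For bounded $r$, width $3r$ suffices. Conversely, if $K\le 2^nrn/16$, the worst-case error of any estimator stays bounded away from zero as $M\to\infty$.
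\end{theorem}

Table \ref{tab} compares the guarantees. For $K\ge rDn$ we have $g(K)\le 1+\min\{r,n\}$. Thus the error bound of \cite{Qin} holds with $n^5$ times fewer settings and with no condition on $M$. Its extra factor $n$ in the number of copies disappears when $r=O(1)$ or $K\gtrsim rDn^2$, which includes the whole range treated there. Corollary \ref{cor:gd} removes $g(K)$ for every rank at $K\asymp rDn$, by a gradient refinement, provided $\epsilon$ is small compared with the least nonzero eigenvalue of the state.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c|c|c|c}
 & settings $K$ & repetitions $M$ & width $p$ & copies (Frobenius) & copies (trace)\\ \hline
\cite[Theorem 4]{Qin} & $rDn^6$ & $\lesssim K/n$ & $r$ & $nrD^2/\epsilon^2$ & $nr^2D^2/\epsilon^2$\\
Theorem \ref{thm:main}(a) & $rDn$ & any & $r\sqrt n+n\sqrt r$ & $g(K)rD^2/\epsilon^2$ & $g(K)r^2D^2/\epsilon^2$\\
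Theorem \ref{thm:main}(b) & $rDn\,\bar r\log^2(e\bar r)$ & any & $3r$ & $g(K)rD^2/\epsilon^2$ & $r^2D^2/\epsilon^2$
\end{tabular}
\caption{Sufficient resources for error $\epsilon$, up to constants. The orders $rDn$ and $r^2D^2/\epsilon^2$ are necessary, by Theorem \ref{thm:lower} and by \cite{LN} respectively.}
\label{tab}
\end{table}

\paragraph{Related works}
Gross \cite{Gross} showed that a convex program recovers a fixed rank-$r$ matrix from $O(rDn)$ exact Pauli coefficients, and proved a matching lower bound for rank one. That result does not concern critical points of a factorized loss. Landscape guarantees such as \cite{Qin,MZ} assume the restricted isometry property (RIP), which Liu \cite{Liu} proved for $K\gtrsim rDn^6$. A better RIP bound could not yield our theorem. On diagonal matrices, the measurement map is a Walsh--Hadamard matrix with about $K/D$ random rows. For $r\asymp\sqrt D$, the lower bound of B{\l}asiok et al.\ \cite{BLLMR} therefore shows that the RIP requires $K\gtrsim rDn^2$.

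The closest landscape results without the RIP are due to McRae. The paper \cite{McR25} combines overparametrization with dual certificates for positive semidefinite measurement matrices, and our case (a) adapts that strategy. The paper \cite{McR26} needs upper isometry only on the tangent space, but it assumes a nearly matching lower isometry on all low-rank errors. We make no such assumption. Kajisa \cite{Kajisa} treats pure states with low-weight Pauli observables and a different loss.

Our main new tool is the anchored inequality \eqref{eq:anchor}. It is a matrix analogue of the weak RIP of Cand\`es and Plan \cite{CP}, and it holds with a single logarithmic factor. Its proof encodes a matrix by the mistakes of an online learner and splits its coefficients into level sets. Level sets are used for the Fourier RIP by Haviv and Regev \cite{HR}, and Burstein, Iosevich and Krause \cite{BIK} use entropic descent for the same problem. To avoid paying for the number of levels, we apply Talagrand's inequality to them successively, with one matrix potential shared by all. Our noise bound uses the comparison of random Pauli sums with Gaussian matrices due to Chen et al.\ \cite{CDBBT}.

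\subsection{Notation}
We write $\Herm$ for the real space of $D\times D$ Hermitian matrices, $\I$ for the identity map on it, and $\ip XY=\tr(X\h Y)$. The spectral, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants that may change from line to line, and $a\lesssim b$ means $a\le Cb$.

\section{Preliminary}

\paragraph{Quantum states and Pauli observables}
A state is a positive semidefinite (PSD) matrix of trace one. Let $\W$ be the set of the $D^2$ tensor products of $n$ matrices from $\{I,\sigma_x,\sigma_y,\sigma_z\}$. Each $W\in\W$ is Hermitian with $W^2=I$. The matrices $W/\sqrt D$ form an orthonormal basis of $\Herm$. Hence, for $A$ uniform in $\W$ and $X\in\Herm$,
\begin{equation}\label{eq:iso}
\E\big[D\ip AXA\big]=X,\qquad \E\ip AX^2=\|X\|_F^2/D .
\end{equation}
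Measuring $W$ on a state $\rho$ returns a random sign with mean $\ip W\rho$.

\paragraph{Tangent space}
Throughout, $\rs$ is a fixed state of rank at most $r$, where $1\le r\le D$. Let $P$ be an orthogonal projector of rank $r$ with $P\rs=\rs$, and let $P^\perp=I-P$. The tangent space is $\T=\{T\in\Herm:P^\perp TP^\perp=0\}$. The orthogonal projection onto it is $\PT X=X-P^\perp XP^\perp$. Matrices in $\T$ have rank at most $2r$, so
\begin{equation}\label{eq:rank}
\|T\|_1\le\sqrt{2r}\,\|T\|_F\quad(T\in\T),\qquad \|\PT X\|_F\le\sqrt{2r}\,\|X\|\quad(X\in\Herm).
\end{equation}

\section{Recovery Guarantee with an Optimal Number of Settings}

\subsection{Measurement setting and the normalized factorization}

\begin{definition}[Measurement setting]\label{def:model}
Let $A_1,\dots,A_K$ be independent and uniform in $\W$. Put $\A(X)=(\ip{A_k}X)_{k\le K}$, with adjoint $\A^*(x)=\sum_kx_kA_k$. Each $A_k$ is measured on $M$ fresh copies of $\rs$, and $\widehat y_k$ is the mean of the $M$ signs obtained. The statistical error is $e=\widehat y-\A(\rs)$.
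\end{definition}

This is the model of \cite[Definition 1]{Qin}. We use the operator and seminorm
\[
\R=\frac DK\A^*\A,\qquad \|X\|_\R^2=\ip X{\R X}=\frac DK\|\A(X)\|_2^2 .
\]
By \eqref{eq:iso}, $\E\R=\I$. The estimator is obtained from the problem
\begin{equation}\label{eq:prob}
\operatorname*{minimize}_{U\in\mathbb C^{D\times p},\ \|U\|_F=1}\quad f(U)=\frac D{2K}\big\|\A(UU\h)-\widehat y\big\|_2^2 .
\end{equation}

\paragraph{Anchored isometry with Pauli observable measurements}
The RIP controls $\ip T{(\R-\I)Z}$ for all pairs of low-rank matrices. We only need pairs in which one member lies in $\T$.

\begin{theorem}\label{thm:anchor}
There is a universal constant $C_1$ with the following property. Suppose $K\ge D$ and $s:=K/(rD\log K)\ge C_1$. Set
\[
\delta=C_1\frac{\log s}{\sqrt s},\qquad \gamma=C_1\sqrt{\frac ns}.
\]
With probability at least $1-2D^{-10}$, all $T,T'\in\T$ and $Z\in\Herm$ satisfy
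\begin{align}
|\ip T{(\R-\I)Z}|&\le\delta\|T\|_F\Big(\|Z\|_F+\|Z\|_\R+\frac{\|Z\|_1}{\sqrt r}\Big),\label{eq:anchor}\\
|\ip T{(\R-\I)T'}|&\le\delta\|T\|_F\|T'\|_F,\label{eq:local}
\end{align}
and all PSD matrices $Z$ satisfy
\begin{equation}\label{eq:psd}
\|Z\|_F\le2\|Z\|_\R+\frac{\gamma}{\sqrt r}\tr Z,\qquad \|Z\|_\R\le2\|Z\|_F+\frac{\gamma}{\sqrt r}\tr Z .
\end{equation}
\end{theorem}

Appendix \ref{app:anchor} contains the proof. At $K=CrDn$ with $C$ large, $\delta$ is a small constant. In contrast, $\gamma$ is of order $\sqrt n$, so the auxiliary bound \eqref{eq:psd} allows $\A$ to annihilate PSD matrices of rank $r$. We abbreviate
\[
\chi=1+\min\{\gamma,\sqrt r\},\qquad \Lambda=2+\gamma/\sqrt r .
\]
Treating $K\le D^4$ and $K>D^4$ separately gives $\gamma^2/r\lesssim Dn^2/K+1/D$. Consequently
\begin{equation}\label{eq:sizes}
\chi^2\lesssim g(K),\qquad \Lambda^2\lesssim 1+Dn^2/K .
\end{equation}
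We also need a dual certificate, which Appendix \ref{app:cert} builds with two steps of Gross's golfing scheme \cite{Gross}.

\begin{lemma}\label{lem:cert}
Let $K\ge CrDn$. On the event of Theorem \ref{thm:anchor}, outside a further event of probability at most $e^{-10\sqrt n}$, there is $Y\in\Herm$ with
\begin{equation}\label{eq:cert}
\|\PT Y-P\|_F\le\frac{\sqrt r}{\chi},\qquad \|P^\perp YP^\perp\|\le\frac14,\qquad |\ip YH|\le4\sqrt r\,\|H\|_\R\quad\text{for all }H\in\Herm .
\end{equation}
\end{lemma}

\subsection{Global landscape analysis without the RIP}

\begin{definition}[Second-order critical points]
A feasible $U$ is a second-order critical point of \eqref{eq:prob} if the following holds for every $V$ with $\operatorname{Re}\ip UV=0$. At $t=0$, the function $t\mapsto f\big((U+tV)/\|U+tV\|_F\big)$ has zero first derivative and nonnegative second derivative.
\end{definition}

These points include all local minima. The remaining critical points are strict saddles, which standard first-order methods avoid \cite{Lee}. Let $e_\perp$ be the component of $e$ orthogonal to the subspace $\A(\T)\subset\mathbb R^K$, and define the noise level
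\[
\eta=\frac DK\max\big\{\|\A^*(e)\|,\ \|\A^*(e_\perp)\|\big\}.
\]
The next result is deterministic and is proved in Appendix \ref{app:land}.

\begin{theorem}\label{thm:land}
Assume \eqref{eq:anchor}--\eqref{eq:psd} with $\delta\le1/50$, and assume one of the following:
\begin{itemize}
\item[(a)] some $Y$ satisfies \eqref{eq:cert}, and $p\ge r+240\,r\chi\Lambda^2$;
\item[(b)] $\delta\chi\le1/50$ and $p\ge3r$.
\end{itemize}
Then every second-order critical point $U$ of \eqref{eq:prob} satisfies
\[
\|UU\h-\rs\|_F\lesssim\chi\sqrt r\,\eta,\qquad \|UU\h-\rs\|_1\lesssim\chi r\eta .
\]
In case (b), moreover, $\|UU\h-\rs\|_1\lesssim r\eta$.
\end{theorem}

These bounds do not grow with $p$ and do not involve the eigenvalues of $\rs$. It remains to bound $\eta$.

\begin{lemma}\label{lem:noise}
If $K\ge D$, then for every $M\ge1$ we have $\eta\lesssim D/\sqrt{KM}$ with probability at least $1-D^{-10}$.
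\end{lemma}

The proof is in Appendix \ref{app:noise}. For $K\ge D$, the lemma removes both the factor $\sqrt{\log D}$ and the assumption $M\lesssim K/n$ from \cite[Lemma 2]{Qin}. We can now state the main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C_0$ such that the following holds in the setting of Definition \ref{def:model}, for every state $\rs$ of rank at most $r$ and every $M\ge1$. With $g(K)$ and $\bar r$ as in \eqref{eq:g}, assume either
\begin{itemize}
\item[(a)] $K\ge C_0\,rDn$ and $p\ge C_0(r\sqrt n+n\sqrt r)$, or
\item[(b)] $K\ge C_0\,rDn\,\bar r\log^2(e\bar r)$ and $p\ge3r$.
\end{itemize}
Then, with probability at least $1-3D^{-10}-e^{-10\sqrt n}$, every second-order critical point $U$ of \eqref{eq:prob} satisfies
\begin{equation}\label{eq:main}
\|UU\h-\rs\|_F\lesssim\sqrt{\frac{g(K)\,rD^2}{KM}},\qquad \|UU\h-\rs\|_1\lesssim\sqrt{\frac{g(K)\,r^2D^2}{KM}} .
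\end{equation}
In case (b) the probability is at least $1-3D^{-10}$, and the trace norm bound holds without $g(K)$.
\end{theorem}

\begin{proof}
Let $x=1$ in case (a) and $x=\bar r\log^2(e\bar r)$ in case (b). The function $K/\log K$ is increasing for $K\ge3$, and $\log(C_0xrDn)\le\log C_0+Cn$. Hence $s\ge C'x$, where $C'\to\infty$ as $C_0\to\infty$. For large $C_0$, Theorem \ref{thm:anchor} therefore applies with $\delta\le1/100$.

In case (a), \eqref{eq:sizes} gives $r\chi\Lambda^2\lesssim\sqrt{\min\{r,n\}}\,(r+n)\le r\sqrt n+n\sqrt r$, and Lemma \ref{lem:cert} supplies $Y$. In case (b), $\sqrt{\bar r}\log s/\sqrt s\le(3+\log C')/\sqrt{C'}$. This makes the first entry of the following minimum small if $\bar r=r$, and the second small if $\bar r=\sqrt n$:
\[
\delta\chi=\delta+\min\Big\{C_1\frac{\sqrt r\log s}{\sqrt s},\ C_1^2\frac{\sqrt n\log s}{s}\Big\}\le\frac1{50}.
\]
In both cases, Theorem \ref{thm:land}, Lemma \ref{lem:noise} and \eqref{eq:sizes} finish the proof.
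\end{proof}

The number of settings in case (a) cannot be reduced. The next theorem, proved in Appendix \ref{app:lower}, extends the rank-one argument of \cite[Theorem 15]{Gross} to every rank.

\begin{theorem}\label{thm:lower}
Let $1\le r\le D$ and $K\le rDn/16$. For every $M$ and every estimator $\widehat\rho$ computed from $(A_k,\widehat y_k)_{k\le K}$, there is a state $\rs$ of rank at most $r$ such that $\|\widehat\rho-\rs\|_F\ge\frac12r^{-5/2}$ with probability at least $1/4$.
\end{theorem}

\paragraph{Settings versus repetitions}
Lowe and Nayak \cite{LN} proved that nonadaptive single-copy measurements with a bounded number of outcomes need $\Omega(r^2D^2/\epsilon^2)$ copies to learn rank-$r$ states to small trace distance $\epsilon$. Case (b) attains this bound for every admissible $K$, and it always applies once $K\gtrsim rDn^{3/2}\log^2(en)$. For bounded rank, the worst-case trade-off between $K$ and $M$ is therefore a threshold. Below $rDn/16$ settings, no number of repetitions drives the error to zero. Above $CrDn$ settings, all allocations of a given budget are optimal up to a constant, so passing to $M=1$ gains at most a constant factor.

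\section{Linear Convergence of Wirtinger Gradient Descent}

In this section $\rs=U^\star U^{\star\mathrm H}$ has rank exactly $r$, with $U^\star\in\mathbb C^{D\times r}$, and $\lambda_r$ is its least nonzero eigenvalue. We analyze the algorithm of \cite[Section 4]{Qin}, which uses $r$ columns and no constraint:
\begin{equation}\label{eq:gd}
U_{t+1}=U_t-\mu\nabla f(U_t),\qquad \nabla f(U)=\frac DK\A^*\big(\A(UU\h)-\widehat y\big)U .
\end{equation}
Let $\dist(U,U^\star)$ be the minimum of $\|U-U^\star R\|_F$ over unitary $R$. The regularity conditions in \cite{Tu,Qin} rely on the RIP. Appendix \ref{app:reg} shows that Theorem \ref{thm:anchor} is enough.

\begin{lemma}[Regularity condition]\label{lem:reg}
Assume \eqref{eq:anchor}--\eqref{eq:psd} with $\delta\le1/50$, and let $\dist(U,U^\star)\le\sqrt{\lambda_r}/4$. Rotate $U^\star$ so that $\Delta=U-U^\star$ attains this distance. Put $a=\|U^\star\Delta\h+\Delta U^{\star\mathrm H}\|_F$ and $b=\|\Delta\Delta\h\|_\R$. Then $a^2\ge2\lambda_r\|\Delta\|_F^2$ and $\|UU\h-\rs\|_F\le\frac65a$. Moreover,
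\[
2\operatorname{Re}\ip{\nabla f(U)}\Delta\ge\tfrac14(a^2+b^2)-14r\eta^2,\qquad
\|\nabla f(U)\|_F^2\le6\Lambda^2(a^2+b^2)+4\eta^2 .
\]
\end{lemma}

\begin{corollary}[Local convergence]\label{cor:gd}
Let $K\ge C_0rDn$, $KM\ge CrD^2/\lambda_r^2$ and $0<\mu\le c/(1+Dn^2/K)$. With probability at least $1-3D^{-10}$, every run of \eqref{eq:gd} with $\dist(U_0,U^\star)\le\sqrt{\lambda_r}/4$ satisfies
\[
\dist^2(U_t,U^\star)\le\Big(1-\frac{\mu\lambda_r}4\Big)^t\dist^2(U_0,U^\star)+O\Big(\frac{rD^2}{\lambda_rKM}\Big).
\]
For $m\ge1/(\mu\lambda_r)$, the average $\bar\rho=\frac1m\sum_{t=m}^{2m-1}U_tU_t\h$ satisfies
\[
\|\bar\rho-\rs\|_F^2\lesssim\Big(1-\frac{\mu\lambda_r}4\Big)^m+\frac{rD^2}{KM}.
\]
\end{corollary}

\begin{proof}
Work on the events of Theorem \ref{thm:anchor} and Lemma \ref{lem:noise}. Then $\mu\le1/(48\Lambda^2)$ by \eqref{eq:sizes}, and $60r\eta^2/\lambda_r\le\lambda_r/16$. Write $d_t=\dist(U_t,U^\star)$, and let $a_t$ be the value of $a$ at $U_t$. If $d_t^2\le\lambda_r/16$, expanding $\|\Delta-\mu\nabla f(U_t)\|_F^2$ and applying Lemma \ref{lem:reg} gives
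\[
d_{t+1}^2\le d_t^2-\frac\mu8a_t^2+15\mu r\eta^2\le\Big(1-\frac{\mu\lambda_r}4\Big)d_t^2+15\mu r\eta^2\le\frac{\lambda_r}{16}.
\]
Induction yields $d_t^2\le(1-\mu\lambda_r/4)^td_0^2+60r\eta^2/\lambda_r$, which is the first claim. Summing the first inequality gives $\frac1m\sum_{t=m}^{2m-1}a_t^2\le8\lambda_rd_m^2+120r\eta^2$. The second claim follows by convexity.
\end{proof}

\paragraph{Initialization}
Take any second-order critical point $U$ in Theorem \ref{thm:main}, and let $U_0U_0\h$ be a best rank-$r$ approximation of $UU\h$. Then $\|U_0U_0\h-\rs\|_F\le2\|UU\h-\rs\|_F$. By \eqref{eq:main} and Lemma \ref{lem:tu}, $U_0$ meets the requirement of Corollary \ref{cor:gd} once $KM\ge Cg(K)rD^2/\lambda_r^2$. Hence, for every rank and every $\epsilon\le\lambda_r/\sqrt{g(K)}$, the two stages reach Frobenius error $\epsilon$ with $O(rDn)$ settings and $O(rD^2/\epsilon^2)$ copies. Both stages use the same data, and the number of settings does not depend on $\lambda_r$.

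\section{Conclusion}

We have shown that order $rD\log D$ random Pauli settings are necessary for consistent estimation of rank-$r$ states. The same order is sufficient for all second-order critical points of a normalized factorization to be accurate, whatever the number of repetitions. For bounded rank, the settings, the copies and the width are all of optimal order together. For growing rank, two points remain open at $K\asymp rD\log D$: whether width $O(r)$ suffices, and whether $g(K)$ can be removed from \eqref{eq:main}.

\appendix

\section{Proof of Theorem \ref{thm:anchor}}\label{app:anchor}

We prove one deviation inequality for every set of matrices that can be learned with few mistakes, and then apply it to two sets.

\begin{definition}
A set $\mathbb K\subset\Herm$ has mistake bound $B>0$ if $|\ip WT|\le\sqrt B$ for all $W\in\W$ and $T\in\mathbb K$, and there is a map $\psi:\Herm\to\Herm$ with the following property. Let $T\in\mathbb K$, $W_1,\dots,W_\ell\in\pm\W$ and $\alpha_1,\dots,\alpha_\ell>0$, and put $Y_i=\sum_{j\le i}\alpha_jW_j$. If $\ip{W_i}{T-\psi(Y_{i-1})}\ge\alpha_i$ for every $i$, then $\sum_i\alpha_i^2\le B$.
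\end{definition}

The two learners below are standard. The first is online gradient descent. The second is matrix multiplicative weights, used for quantum states in \cite{ACHKN}.

\begin{lemma}\label{lem:learn}
The Frobenius unit ball of $\T$ has mistake bound $2r$. The set of all states has mistake bound $2\log D$.
\end{lemma}

\begin{proof}
For the ball, $|\ip WT|\le\|\PT W\|_F\le\sqrt{2r}$ by \eqref{eq:rank}. Take $\psi(Y)=\PT Y/(2r)$. The quantity $\|T-\psi(Y_i)\|_F^2$ starts at most $1$. At step $i$ it decreases by at least $\alpha_i^2/r-\alpha_i^2/(2r)=\alpha_i^2/(2r)$.

For states, $|\ip WT|\le1\le\sqrt{2\log D}$. Take $\psi(Y)=e^Y/\tr e^Y$. The Golden--Thompson inequality $\tr e^{X+X'}\le\tr(e^Xe^{X'})$ and Hoeffding's lemma give
\[
\log\frac{\tr e^{Y+\alpha W}}{\tr e^Y}\le\log\big(\cosh\alpha+\ip W{\psi(Y)}\sinh\alpha\big)\le\alpha\ip W{\psi(Y)}+\frac{\alpha^2}2 .
\]
So the nonnegative quantity $\log\tr e^{Y_i}-\ip{Y_i}T$ starts at $\log D$ and decreases by at least $\alpha_i^2/2$ at step $i$.
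\end{proof}

\begin{lemma}\label{lem:rad}
Let $\mathbb K$ have mistake bound $B$. Fix $A_1,\dots,A_K\in\W$ with $K\ge D$, and let $\varepsilon_1,\dots,\varepsilon_K$ be independent uniform signs. With probability at least $1-K^{-12}$, the following holds for all $T\in\mathbb K$, $Z\in\Herm$ and integers $m\ge1$, where $x=\A(T)$ and $z=\A(Z)$:
\[
\Big|\sum_k\varepsilon_kx_kz_k\Big|\lesssim\Big(2^{-m}\|x\|_2+m\sqrt{B\log K}\Big)\|z\|_2+\sqrt{\log K}\,\|x\|_2\|Z\|_1 .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: encoding.} Let $L=\lceil\log_2K\rceil$ and $\beta_j=2^{-j}\sqrt B$. Given $T\in\mathbb K$, start from $Y=0$ and run stages $j=1,\dots,L$. In stage $j$, while some $W\in\pm\W$ has $\ip W{T-\psi(Y)}\ge\beta_j$, take the first such $W$ in a fixed order and add $\beta_jW$ to $Y$. If stage $j$ makes $t_j$ updates, the mistake bound gives $\sum_jt_j\beta_j^2\le B$. In particular, each stage ends. Let $x^{(j)}=\A(\psi(Y))$ at the end of stage $j$, and let $x^{(0)}=0$. Then
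\[
\|x-x^{(j)}\|_\infty\le\beta_j\qquad(0\le j\le L).
\]
Record the first $j$ stages as a word $\omega_j$, with one letter per update and one marker at the end of each stage. This word determines $x^{(1)},\dots,x^{(j)}$. The alphabet has $2D^2+1\le K^4$ letters. The length $\ell_j=\sum_{i\le j}(t_i+1)$ of $\omega_j$ satisfies
\begin{equation}\label{eq:length}
\sum_{j=1}^L\beta_j^2\ell_j\le\frac43\sum_{i=1}^L\beta_i^2(t_i+1)\le2B .
\end{equation}
The set of words that arise as $T$ ranges over $\mathbb K$ is finite and does not depend on the signs.

\emph{Step 2: level sets.} Let $\J_j$ be the set of indices $k$ for which $j$ is the first stage with $|x_k^{(j)}|\ge2\beta_j$. These sets are disjoint, and $\omega_j$ determines $\J_1,\dots,\J_j$. For $k\in\J_j$ we have $\beta_j\le|x_k|\le3\beta_{j-1}=6\beta_j$. An index in none of the sets has $|x_k|\le3\beta_L$.

For $0\le i<j\le L$, let $u^{(i,j)}$ vanish outside $\J_{j-i}$. On that set, let it equal $x^{(j)}$ if $i=0$, and $x^{(j)}-x^{(j-1)}$ if $i\ge1$. This vector is determined by $\omega_j$, and
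\begin{equation}\label{eq:u}
|u^{(i,j)}_k|\le7\beta_j\le7\cdot2^{-i}|x_k|\qquad(k\in\J_{j-i}).
\end{equation}
Put $u^{(i)}=\sum_{j>i}u^{(i,j)}$, so that $u^{(i)}=0$ for $i\ge L$. The terms of this sum have disjoint supports, hence $\|u^{(i)}\|_2\le7\cdot2^{-i}\|x\|_2$. For $k\in\J_j$, the sum $\sum_{i<m}u_k^{(i)}$ telescopes to $x_k^{(\min\{j+m-1,L\})}$. Therefore $|x_k-\sum_{i<m}u_k^{(i)}|\le2^{1-m}|x_k|+3\beta_L$ for every $k$, and
\begin{equation}\label{eq:rem}
\Big\|x-\sum_{i<m}u^{(i)}\Big\|_2\le2^{1-m}\|x\|_2+3\sqrt B .
\end{equation}

\emph{Step 3: correcting the signs.} Fix $0\le i<L$ and a scale $\zeta\in\{2^l\sqrt B:l\in\mathbb Z,\ |l|\le L\}$, and put $\vartheta=2^i\sqrt{\log K}/\zeta$. We attach a random Hermitian matrix $F(\omega_j)$ to every word, by recursion on $j$. It will depend only on the signs indexed by $\J_1\cup\dots\cup\J_{j-i}$. Let $\omega_0$ be the empty word, and set $F(\omega_j)=0$ for $j\le i$.

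For $j>i$, abbreviate $\J=\J_{j-i}$, $u=u^{(i,j)}$ and $F=F(\omega_{j-1})$. Consider
\[
\mathcal C=\Big\{v\in\mathbb R^{\J}:\ \tr\cosh\Big(\vartheta F+\vartheta\sum_{k\in\J}v_ku_kA_k\Big)\le2e^{\vartheta^2\|u\|_2^2/2}\tr\cosh(\vartheta F)\Big\}.
\]
This set is closed and convex, because $\tr\cosh$ is a continuous convex function on $\Herm$. It does not depend on the signs $\varepsilon_\J$. Since $A_k^2=I$, the Golden--Thompson inequality gives
\[
\E_{\varepsilon_k}\tr e^{X+\varepsilon_k\alpha A_k}\le\cosh(\alpha)\tr e^X\le e^{\alpha^2/2}\tr e^X\qquad(X\in\Herm,\ \alpha\in\mathbb R).
\]
Apply this for each $k\in\J$ to both exponentials in $\cosh$. Markov's inequality then shows that $\varepsilon_\J\in\mathcal C$ with probability at least $1/2$, conditionally on the other signs. Let $\tilde\varepsilon_\J$ be the point of $\mathcal C$ nearest to $\varepsilon_\J$, and define
\[
F(\omega_j)=F+\sum_{k\in\J}\tilde\varepsilon_ku_kA_k .
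\]
By Lemma \ref{lem:tal}, with probability at least $1-2K^{-21\ell_j}$,
\begin{equation}\label{eq:repair}
\|\varepsilon_\J-\tilde\varepsilon_\J\|_2^2\le336\,\ell_j\log K .
\end{equation}
There are at most $K^{4\ell}$ words of length $\ell$, and $L(2L+1)\le K^3$ pairs $(i,\zeta)$. So \eqref{eq:repair} holds for all words and all pairs, except with probability at most $2K^3\sum_{\ell\ge1}K^{-17\ell}\le K^{-12}$.

\emph{Step 4: summation.} Work on this event, and fix $T$, $Z$ and $m$. If all the sets $\J_j$ of $T$ are empty, \eqref{eq:rem} proves the claim. Otherwise $\beta_L\le\|x\|_2\le\sqrt{KB}$, so some scale satisfies $\|x\|_2\le\zeta\le2\|x\|_2$. For each $i<L$, follow the construction for $(i,\zeta)$ along the words of $T$. It gives
\begin{equation}\label{eq:split}
\sum_k\varepsilon_ku_k^{(i)}z_k=\ip{F(\omega_L)}Z+\sum_{j>i}\sum_{k\in\J_{j-i}}(\varepsilon_k-\tilde\varepsilon_k)u_k^{(i,j)}z_k .
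\end{equation}
Chaining the inequalities that define the sets $\mathcal C$ yields
\[
\tfrac12e^{\vartheta\|F(\omega_L)\|}\le\tr\cosh(\vartheta F(\omega_L))\le2^LD\,e^{\vartheta^2\|u^{(i)}\|_2^2/2}\le2^LDK^{25}.
\]
Hence $\|F(\omega_L)\|\lesssim\vartheta^{-1}\log K\lesssim2^{-i}\sqrt{\log K}\,\|x\|_2$. By Cauchy--Schwarz, \eqref{eq:u}, \eqref{eq:repair} and \eqref{eq:length}, the double sum in \eqref{eq:split} has absolute value at most
\[
7\Big(336\log K\sum_j\beta_j^2\ell_j\Big)^{1/2}\|z\|_2\lesssim\sqrt{B\log K}\,\|z\|_2 .
\]
Sum these bounds over $i<\min\{m,L\}$, and use \eqref{eq:rem} for the remainder.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:anchor}]
Let $\theta=D\log K/K=1/(rs)$ and $\nu(X)=\|X\|_F+\|X\|_\R$. For a set $\mathbb K$ with mistake bound $B$, put
\[
\Gamma=\Gamma(T,Z,m)=\big(2^{-m}\nu(T)+m\sqrt{B\theta}\big)\nu(Z)+\sqrt\theta\,\nu(T)\|Z\|_1 .
\]
We claim that, for a universal $C_2$ and with probability at least $1-D^{-10}$,
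\begin{equation}\label{eq:dev}
|\ip T{(\R-\I)Z}|\le C_2\Gamma\qquad\text{for all }T\in\mathbb K,\ Z\in\Herm,\ m\ge1 .
\end{equation}

Let $\R'$ come from an independent sample $A_1',\dots,A_K'$. Define $\Gamma'$ like $\Gamma$, with $(\|X\|_\R^2+\|X\|_{\R'}^2)^{1/2}$ in place of $\nu(X)$. Exchange $A_k$ and $A_k'$ whenever an independent sign $\varepsilon_k$ is negative. This preserves the joint law and the value of $\Gamma'$. It turns $\ip T{(\R-\R')Z}$ into $\frac DK\sum_k\varepsilon_k(x_kz_k-x_k'z_k')$, where primes refer to the second sample. Applying Lemma \ref{lem:rad} to each sample shows that, with probability at least $1-2K^{-12}$,
\begin{equation}\label{eq:two}
|\ip T{(\R-\R')Z}|\le C_3\Gamma'\qquad\text{for all }T,Z,m .
\end{equation}
Set $C_2=6C_3+3$. Condition on a first sample for which \eqref{eq:dev} fails, and fix a violating triple. By \eqref{eq:iso} and $|\ip{A_k'}Z|\le\|Z\|_1$, Markov's inequality shows that the three bounds
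\[
\|T\|_{\R'}^2\le6\|T\|_F^2,\qquad \|Z\|_{\R'}^2\le6\|Z\|_F^2,\qquad \ip T{(\R'-\I)Z}^2\le\frac{6D}K\|T\|_F^2\|Z\|_1^2
\]
hold together with conditional probability at least $1/2$. They imply $\Gamma'\le6\Gamma$ and $|\ip T{(\R'-\I)Z}|\le3\Gamma$, so \eqref{eq:two} fails as well. Thus \eqref{eq:dev} fails with probability at most $4K^{-12}\le D^{-10}$.

First apply \eqref{eq:dev} to the unit ball of $\T$, with $B\theta=2/s$ and $m=\lceil\log_2\sqrt s\,\rceil$. Take $Z=T$ with $\|T\|_F=1$, use \eqref{eq:rank}, and divide by $\nu(T)=1+\|T\|_\R$. This gives
\[
\big|\|T\|_\R-1\big|\lesssim\frac{\nu(T)+\log s}{\sqrt s}.
\]
For $s\ge C_1$ with $C_1$ large, it follows that $\nu(T)\le3$. Substituting this into \eqref{eq:dev} proves \eqref{eq:anchor}. When $Z=T'\in\T$, the bracket in \eqref{eq:anchor} is at most $5\|T'\|_F$. So \eqref{eq:local} follows after enlarging $C_1$.

Next apply \eqref{eq:dev} to the set of states, with $T=Z$ and a constant $m$ such that $C_22^{-m}\le1/3$. Dividing by $\nu(Z)$ gives
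\[
\big|\|Z\|_\R-\|Z\|_F\big|\le\tfrac13\big(\|Z\|_\R+\|Z\|_F\big)+C\sqrt{n\theta}.
\]
Since $n\theta=n/(rs)$, rearranging and rescaling proves \eqref{eq:psd}.
\end{proof}

\section{Proof of Lemma \ref{lem:cert}}\label{app:cert}

\begin{proof}
Take $C$ large enough that Theorem \ref{thm:anchor} applies with $\delta\le1/50$. Split the sample into two batches of size at least $K/3$. Their normalized operators $\R_1,\R_2$ are independent and satisfy $\E\R_i=\I$ and $0\preceq\R_i\preceq3\R$.

Fix $T\in\T$. The matrix $(\R_i-\I)T$ is an average of independent centered copies of $D\ip ATA$. We have $|\ip AT|\le\sqrt{2r}\|T\|_F$, $\E\ip AT^2=\|T\|_F^2/D$, $A^2=I$ and $\|\PT A\|_F\le\sqrt{2r}$. The two parts of Lemma \ref{lem:bern} therefore give
\[
\|(\R_i-\I)T\|\le\frac{\|T\|_F}{8\sqrt r},\qquad \|\PT(\R_i-\I)T\|_F\le\frac{\|T\|_F}{4\sqrt\chi},
\]
except with probability at most $2De^{-cK/(rD)}+2e^{-cK/(rD\chi)}$. By \eqref{eq:sizes}, $\chi\lesssim\sqrt n$, so this probability is at most $\frac12e^{-10\sqrt n}$ for large $C$.

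Apply these bounds to $P$ with the first batch. Then condition on that batch and apply them to $P_1=\PT(\I-\R_1)P$ with the second. Put $Y=\R_1P+\R_2P_1$. We have $\|P\|_F=\sqrt r$ and $\|P_1\|_F\le\sqrt r/(4\sqrt\chi)$. Hence $\PT Y-P=\PT(\R_2-\I)P_1$ has Frobenius norm at most $\sqrt r/(16\chi)$, and
\[
\|P^\perp YP^\perp\|\le\|(\R_1-\I)P\|+\|(\R_2-\I)P_1\|\le\tfrac18+\tfrac1{32}.
\]
Finally, Cauchy--Schwarz and \eqref{eq:local} give $|\ip YH|\le3(\|P\|_\R+\|P_1\|_\R)\|H\|_\R\le4\sqrt r\|H\|_\R$.
\end{proof}

\section{Proof of Theorem \ref{thm:land}}\label{app:land}

\begin{proof}
Let $U$ be a second-order critical point, and put
\[
X=UU\h,\quad H=X-\rs,\quad E=\tfrac DK\A^*(e),\quad G=\R H-E,\quad S=G-\ip GXI .
\]
Write $H=T+Z$ with $T=\PT H$ and $Z=P^\perp XP^\perp\succeq0$. Split $T=H_1+H_2$ with $H_1=PXP-\rs$ and $H_2=PXP^\perp+P^\perp XP$. Set
\[
a=\|T\|_F,\qquad b=\|Z\|_\R,\qquad \tau=\tr Z .
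\]
Since $\tr H=0$,
\begin{equation}\label{eq:tau}
\tau=-\ip PT=-\tr H_1\le\sqrt r\,\|H_1\|_F\le\sqrt r\,a .
\end{equation}
By \eqref{eq:psd} and $\|Z\|_F\le\tau$, we have $\|Z\|_F\le2b+(\chi-1)\tau/\sqrt r$. Together with \eqref{eq:rank}, \eqref{eq:anchor} and $\PT Z=0$, this gives
\begin{gather}
\|H\|_F\le a+2b+\chi\tau/\sqrt r,\qquad \|H\|_1\le\sqrt{2r}\,a+\tau,\label{eq:norms}\\
\|\PT\R Z\|_F\le\delta\big(3b+\chi\tau/\sqrt r\big).\label{eq:cross}
\end{gather}

\emph{Optimality conditions.} Let $\operatorname{Re}\ip UV=0$. The factor $(U+tV)/\|U+tV\|_F$ corresponds to the state
\[
X+t(UV\h+VU\h)+t^2\big(VV\h-\|V\|_F^2X\big)+O(t^3).
\]
Expanding $f$ shows that second-order criticality is equivalent to
\begin{equation}\label{eq:soc}
SU=0,\qquad \ip S{VV\h}+\tfrac12\|UV\h+VU\h\|_\R^2\ge0\quad\text{for all such }V .
\end{equation}
The kernel of $PU$ has dimension at least $p-r$, and $\|P^\perp U\|_F^2=\tau$. Averaging over an orthonormal basis of this kernel gives a unit vector $q$ for which $w=Uq$ satisfies $Pw=0$ and $\|w\|_2^2\le\tau/(p-r)$. For a unit vector $v\perp w$, the direction $V=vq\h$ is admissible. Then \eqref{eq:soc} yields
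\begin{equation}\label{eq:test}
v\h Sv\ge-\tfrac12\|wv\h+vw\h\|_\R^2 .
\end{equation}

\emph{Case (a).} Let $h=\|H\|_\R$. By \eqref{eq:local}, $b\le h+2a$. By \eqref{eq:local} and \eqref{eq:cross},
\[
(1-\delta)a^2-\delta a\big(3b+\chi\tau/\sqrt r\big)\le\ip T{\R H}\le(1+\delta)ah .
\]
Hence $(1-7\delta)a\le(1+4\delta)h+\delta\chi\tau/\sqrt r$, and in particular $a\le2h+\chi\tau/(4\sqrt r)$. The certificate \eqref{eq:cert} gives
\[
\tau=-\ip YH+\ip{\PT Y-P}T+\ip YZ\le4\sqrt r\,h+\frac{\sqrt r}\chi a+\frac\tau4\le6\sqrt r\,h+\frac\tau2 .
\]
Therefore
\begin{equation}\label{eq:abt}
\tau\le12\sqrt r\,h,\qquad a\le5\chi h,\qquad b\le11\chi h .
\end{equation}

Let $Q$ project onto the orthogonal complement of the range of $U$. Then $S=QSQ$, and every unit vector $v$ in the range of $Q$ is orthogonal to $w$. The matrix $wv\h+vw\h$ is $\|w\|_2$ times a difference of two pure states. By \eqref{eq:psd}, its $\R$-seminorm is at most $2\Lambda\|w\|_2$. So \eqref{eq:test} gives $S\succeq-\frac{2\Lambda^2\tau}{p-r}Q$. Also $Q\rs=-QHP$, whence $\tr(Q\rs)\le\|PQ\|_F\|HP\|_F\le\sqrt r\,a$. Using $\tr H=0$, $SX=0$ and \eqref{eq:abt},
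\begin{equation}\label{eq:h}
h^2-\ip EH=\ip SH=-\ip S\rs\le\frac{2\Lambda^2\tau\sqrt r\,a}{p-r}\le\frac{120\,r\chi\Lambda^2}{p-r}h^2\le\frac{h^2}2 .
\end{equation}

To bound the noise term, write $e=\A(T_0)+e_\perp$ with $T_0\in\T$. Then $\|T_0\|_\R^2=\ip E{T_0}\le\sqrt{2r}\,\eta\|T_0\|_F$, so $\|T_0\|_\R\le2\sqrt r\,\eta$ by \eqref{eq:local}. As $e_\perp$ is orthogonal to $\A(T)$,
\[
\ip EH=\ip{T_0}{\R H}+\tfrac DK\ip{\A^*(e_\perp)}Z\le2\sqrt r\,\eta h+\eta\tau\le14\sqrt r\,\eta h .
\]
With \eqref{eq:h} this gives $h\le28\sqrt r\,\eta$. The claims follow from \eqref{eq:norms} and \eqref{eq:abt}.

\emph{Case (b).} Put $\Xi=\PT G-T$ and $\kappa=(2a+3b)/50+\sqrt{2r}\,\eta$. From \eqref{eq:rank}, \eqref{eq:local}, \eqref{eq:tau}, \eqref{eq:cross} and $\delta\chi\le1/50$ we get $\|\Xi\|_F\le\kappa$ and
\[
\ip GZ=b^2+\ip T{\R Z}-\ip EZ\ge b^2-\kappa a .
\]
The matrix $H_1+\frac12H_2+Z$ is traceless, so $S$ and $G$ have the same inner product with it. Moreover, $\frac12H_2+Z=\frac12(XP^\perp+P^\perp X)$ is orthogonal to $S$, because $SX=0$. Hence
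\begin{equation}\label{eq:low}
\ip S{H_1}=\ip G{H_1+\tfrac12H_2+Z}\ge\|H_1\|_F^2+\tfrac12\|H_2\|_F^2+b^2-2\kappa a .
\end{equation}

We now bound the left side from above. Write $PSP=S_+-S_-$ in terms of its positive and negative parts. For a unit vector $v$ in the range of $P$, we have $v\perp w$. The matrix $wv\h+vw\h$ then lies in $\T$ and has squared Frobenius norm $2\|w\|_2^2$. By \eqref{eq:test}, \eqref{eq:local} and $p\ge3r$, it follows that $\|S_-\|\le(1+\delta)\tau/(2r)$. With \eqref{eq:tau},
\[
-\ip{S_-}{H_1}\le\|S_-\|\sqrt r\,\|H_1\|_F\le\frac{1+\delta}2\|H_1\|_F^2 .
\]
Let $\Pi\preceq P$ project onto the range of $S_+$, and let $N=\Pi XP^\perp=\Pi TP^\perp$. Then $S_+=\Pi SP$ and $\Pi SP^\perp=N+\Pi\Xi P^\perp$. Using $\ip{S_+}\rs\ge0$ and $SX=0$,
\[
\ip{S_+}{H_1}\le\tr(\Pi SPX)=-\tr(\Pi SP^\perp X)=-\tr\big((N+\Pi\Xi P^\perp)N\h\big)\le\kappa\|N\|_F\le\kappa a .
\]
Inserting both bounds into \eqref{eq:low} gives $0.49(a^2+b^2)\le3\kappa a$. Since $\kappa\le0.08\sqrt{a^2+b^2}+\sqrt{2r}\,\eta$, we obtain $\sqrt{a^2+b^2}\le12\sqrt{2r}\,\eta$. The claims follow from \eqref{eq:tau} and \eqref{eq:norms}.
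\end{proof}

\section{Proof of Lemma \ref{lem:noise}}\label{app:noise}

\begin{proof}
Let $q=4n$, and let $\xi\in\mathbb R^K$ be an independent standard Gaussian vector.

\emph{Reduction to Gaussian noise.} Condition on the $A_k$, and let $\phi$ be a seminorm on $\mathbb R^K$. Each $e_k$ is the centered mean of $M$ independent signs. Symmetrization bounds $\E\phi(e)^q$ by the same moment of the vector $(\frac2M\sum_{j\le M}\varepsilon_{kj})_k$, with independent uniform signs $\varepsilon_{kj}$. A uniform sign equals $\sqrt{\pi/2}$ times the conditional mean of a standard Gaussian given its sign. Jensen's inequality therefore gives
\[
\E\phi(e)^q\le(2\pi/M)^{q/2}\,\E\phi(\xi)^q .
\]
We apply this to $\phi(x)=\|\A^*(x)\|$ and to $\phi(x)=\|\A^*(x_\perp)\|$. The component $\xi-\xi_\perp$ is centered and independent of $\xi_\perp$, so $\E\|\A^*(\xi_\perp)\|^q\le\E\|\A^*(\xi)\|^q$. It thus suffices to bound the last moment, now averaged over the $A_k$ too.

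\emph{Lindeberg exchange.} We follow the method of \cite{CDBBT}. For a random Hermitian matrix, write $|X|_q=(D^{-1}\E\tr X^q)^{1/q}$. Let $X_k=\xi_kA_k$ and $Y_k=D^{-1}\sum_{W\in\W}\xi_{k,W}W$, with new independent standard Gaussians $\xi_{k,W}$. Both have symmetric distributions, and $\E[X_k\otimes X_k]=\E[Y_k\otimes Y_k]$.

For a unit vector $v$, the variable $v\h Y_kv$ is centered Gaussian with variance $1/D$. The norm $\|Y_k\|$ is at most twice the maximum of $|v\h Y_kv|$ over a $1/4$-net of at most $9^{2D}$ unit vectors. Since $q\le2D$, a union bound gives $|Y_k|_q\lesssim1$. So $|X_k|_q$ and $|Y_k|_q$ are both at most $\beta:=C\sqrt q$.

Let $S_j=\sum_{k\le j}X_k+\sum_{k>j}Y_k$ and $\Theta=\max_{0\le j\le K}|S_j|_q$. Then $|S_0|_q=\sqrt K|Y_1|_q\lesssim\sqrt K$. The matrix $R_j=S_j-X_j=S_{j-1}-Y_j$ is independent of $X_j$ and $Y_j$, and $|R_j|_q\le\Theta$ by Jensen's inequality. Expand $(R_j+X_j)^q$ and $(R_j+Y_j)^q$ into words. Corresponding words with at most three letters other than $R_j$ have equal expectations. By H\"older's inequality, a word with $l$ such letters has expected normalized trace at most $\Theta^{q-l}\beta^l$ in absolute value. If $\Theta\ge(2K)^{1/4}q\beta$, it follows that
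\[
\big||S_j|_q^q-|S_{j-1}|_q^q\big|\le2\Theta^q\sum_{l\ge4}\frac{(q\beta/\Theta)^l}{l!}\le\Theta^q\Big(\frac{q\beta}\Theta\Big)^4\le\frac{\Theta^q}{2K}.
\]
Telescoping then gives $\Theta^q\le2|S_0|_q^q$. Otherwise $\Theta\lesssim K^{1/4}n^{3/2}$. Since $n^6\lesssim D\le K$, in either case $\Theta\lesssim\sqrt K$.

We conclude that $\E\|\A^*(\xi)\|^q\le D(C\sqrt K)^q$. By Markov's inequality, with a larger constant $C$, each of $\|\A^*(e)\|$ and $\|\A^*(e_\perp)\|$ exceeds $C\sqrt{K/M}$ with probability at most $D\,8^{-q}=D^{-11}$. A union bound finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\begin{proof}
Let $d=2^j$ be the largest power of two not exceeding $r$, so that $K/(dD)\le n/8$. We construct a finite family of states of rank $d$ with the following property. With probability at least $1/2$ over the $A_k$, the family splits into pairs whose members have the same image under $\A$ and are at Frobenius distance at least $r^{-5/2}$. The two members of a pair give the same distribution of $\widehat y$. So, for a uniformly random member of the family, every estimator errs by at least $\frac12r^{-5/2}$ with probability at least $1/4$. The same then holds for some fixed member.

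Suppose first that $j\le n/2$. Take the states $(I_d/d)\otimes|x\rangle\langle x|$, where $|x\rangle$ is the computational basis vector indexed by $x\in\mathbb F_2^{n-j}$. Their only nonzero Pauli coefficients belong to the observables $I_d\otimes\sigma_z^{u_1}\otimes\dots\otimes\sigma_z^{u_{n-j}}$, and equal $(-1)^{u\cdot x}$. The expected number of draws of this form is $K/(dD)\le(n-j)/4$. With probability at least $3/4$ there are fewer than $n-j$ of them. Some $x_0\ne0$ is then orthogonal to all the sampled vectors $u$. Pair $x$ with $x+x_0$. The distance within a pair is $\sqrt{2/d}$.

Suppose now that $j>n/2$, so that $d\ge2$. Take the states
\[
\frac1d\Big(I_d+\frac1{d^2}\sum_{W\ne I_d}\varepsilon_WW\Big)\otimes|0\rangle\langle0|,\qquad \varepsilon_W\in\{\pm1\},
\]
where $W$ ranges over the nonidentity $j$-qubit Pauli matrices. The sign $\varepsilon_W$ affects only the observables $W\otimes\sigma_z^{u_1}\otimes\dots\otimes\sigma_z^{u_{n-j}}$. This defines $d^2-1$ disjoint classes of observables, each of probability $1/(dD)$. A given class is missed by the sample with probability
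\[
\Big(1-\frac1{dD}\Big)^K\ge e^{-n/4}\ge\frac1d .
\]
The expected number $m$ of missed classes is thus at least $(d^2-1)/d\ge1$. The events of missing two different classes are negatively correlated. By the second moment method, some class is missed with probability at least $m^2/(m+m^2)\ge1/2$. Pair the states that differ only in the sign of the first missed class. The distance within a pair is $2d^{-5/2}$.
\end{proof}

\section{Proof of Lemma \ref{lem:reg}}\label{app:reg}

\begin{proof}
Let $T=U^\star\Delta\h+\Delta U^{\star\mathrm H}\in\T$ and $Z=\Delta\Delta\h$, so that $H:=UU\h-\rs=T+Z$. With $E=\frac DK\A^*(e)$ we have $\nabla f(U)=(\R H-E)U$. Optimality of the rotation makes $U^{\star\mathrm H}\Delta$ Hermitian. Hence
\[
a^2=2\|U^\star\Delta\h\|_F^2+2\|U^{\star\mathrm H}\Delta\|_F^2\ge2\lambda_r\|\Delta\|_F^2,\qquad
\|Z\|_F\le\tr Z=\|\Delta\|_F^2\le\frac a{4\sqrt2}\le\frac a5 .
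\]
This proves the first two claims.

By \eqref{eq:anchor}, $|\ip T{\R Z}|\le a^2/5+\delta a(2a/5+b)$. By \eqref{eq:rank}, $\|T+2Z\|_1\le2\sqrt r\,a$. Since $U\Delta\h+\Delta U\h=T+2Z$,
\begin{align*}
2\operatorname{Re}\ip{\nabla f(U)}\Delta&=\|T\|_\R^2+3\ip T{\R Z}+2b^2-\ip E{T+2Z}\\
&\ge0.356\,a^2-0.06\,ab+2b^2-2\sqrt r\,\eta a\ \ge\ \tfrac14(a^2+b^2)-14r\eta^2 .
\end{align*}
The last step uses $2ab\le a^2+b^2$ and $2\sqrt r\,\eta a\le a^2/14+14r\eta^2$.

For the gradient norm, \eqref{eq:local} and $\|U^\star\|\le1$ give $\|(\R H)U^\star\|_F\le\|\PT\R H\|_F\le\sqrt{1+\delta}\,\|H\|_\R$. By \eqref{eq:psd}, $\|\R H\|=\max_{\|v\|_2=1}|\ip{vv\h}{\R H}|\le\Lambda\|H\|_\R$. As $\|\Delta\|_F\le1/4$, $\|U\|_F\le5/4$ and $\Lambda\ge2$,
\[
\|\nabla f(U)\|_F\le\big(\sqrt{1+\delta}+\Lambda/4\big)\|H\|_\R+\tfrac54\eta\le\Lambda\|H\|_\R+\tfrac54\eta .
\]
Squaring and using $\|H\|_\R^2\le(\sqrt{1+\delta}\,a+b)^2\le3(a^2+b^2)$ completes the proof.
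\end{proof}

\section{Auxiliary Materials}

\begin{lemma}[Bernstein inequalities]\label{lem:bern}
Let $X_k$ be finitely many independent centered random elements with $\|X_k\|\le R$, and let $t>0$.
\begin{itemize}
\item[(i)] {\rm\cite[Theorem 6.6.1]{Tropp}} If $X_k\in\Herm$ with the spectral norm and $\|\sum_k\E X_k^2\|\le v$, then $\|\sum_kX_k\|\ge t$ with probability at most $2D\exp(-t^2/(2v+2Rt/3))$.
\item[(ii)] {\rm\cite[Theorem 3.4]{Pinelis}} If the $X_k$ lie in a Hilbert space and $\sum_k\E\|X_k\|^2\le v$, the same bound holds with $2$ in place of $2D$.
\end{itemize}
\end{lemma}

\begin{lemma}[Talagrand's inequality {\cite[Section 4.1]{Talagrand}}]\label{lem:tal}
Let $\varepsilon$ be uniform in $\{\pm1\}^m$, and let $\mathcal C\subset\mathbb R^m$ be a convex set that contains $\varepsilon$ with probability at least $1/2$. Then the Euclidean distance from $\varepsilon$ to $\mathcal C$ exceeds $t$ with probability at most $2e^{-t^2/16}$.
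\end{lemma}

\begin{lemma}[{\cite[Lemma 5.4]{Tu}}; complex case in {\cite[Appendix E]{Qin}}]\label{lem:tu}
For $U,U^\star\in\mathbb C^{D\times r}$, with $\lambda_r>0$ the $r$-th largest eigenvalue of $U^\star U^{\star\mathrm H}$,
\[
\dist^2(U,U^\star)\le\frac{\|UU\h-U^\star U^{\star\mathrm H}\|_F^2}{2(\sqrt2-1)\lambda_r}.
\]
\end{lemma}

\begin{thebibliography}{99}\small

\bibitem{ACHKN} S. Aaronson, X. Chen, E. Hazan, S. Kale and A. Nayak, ``Online learning of quantum states,'' NeurIPS, 2018.

\bibitem{BLLMR} J. B{\l}asiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, ``An improved lower bound for sparse reconstruction from subsampled Hadamard matrices,'' FOCS, 2019.

\bibitem{BM} S. Burer and R. D. C. Monteiro, ``A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization,'' \emph{Math. Program.}, vol. 95, 2003.

\bibitem{BIK} W. Burstein, A. Iosevich and B. Krause, ``Fourier ratio and restricted isometry via entropic descent,'' arXiv:2609.22568, 2026.

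\bibitem{CP} E. J. Cand\`es and Y. Plan, ``A probabilistic and RIPless theory of compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011.

\bibitem{CDBBT} C.-F. Chen, A. M. Dalzell, M. Berta, F. G. S. L. Brand\~ao and J. A. Tropp, ``Sparse random Hamiltonians are quantumly easy,'' arXiv:2302.03394, 2023.

\bibitem{Gross} D. Gross, ``Recovering low-rank matrices from few coefficients in any basis,'' \emph{IEEE Trans. Inf. Theory}, vol. 57, 2011; arXiv:0910.1879.

\bibitem{GLFBE} D. Gross, Y.-K. Liu, S. T. Flammia, S. Becker and J. Eisert, ``Quantum state tomography via compressed sensing,'' \emph{Phys. Rev. Lett.}, vol. 105, 2010.

\bibitem{HR} I. Haviv and O. Regev, ``The restricted isometry property of subsampled Fourier matrices,'' SODA, 2016.

\bibitem{Kajisa} T. Kajisa, ``Rank-one factored gradient descent without restricted isometry: Application to quantum pure state tomography on multi-qubits,'' arXiv:2610.34696, 2026.

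\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht, ``First-order methods almost always avoid strict saddle points,'' \emph{Math. Program.}, vol. 176, 2019.

\bibitem{Liu} Y.-K. Liu, ``Universal low-rank matrix recovery from Pauli measurements,'' NeurIPS, 2011; arXiv:1103.2816.

\bibitem{LN} A. Lowe and A. Nayak, ``Lower bounds for learning quantum states with single-copy measurements,'' arXiv:2207.14438, 2022.

\bibitem{McR25} A. D. McRae, ``Phase retrieval and matrix sensing via benign and overparametrized nonconvex optimization,'' arXiv:2505.02636, 2025.

\bibitem{McR26} A. D. McRae, ``Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements,'' arXiv:2609.06146, 2026.

\bibitem{MZ} A. D. McRae and R. Y. Zhang, ``Sharp recovery and landscape guarantees for the nonconvex matrix LASSO,'' arXiv:2604.19381, 2026.

\bibitem{Pinelis} I. Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol. 22, 1994.

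\bibitem{Qin} Z. Qin, C. Jameson, Z. Gong, M. B. Wakin and Z. Zhu, ``Optimal allocation of Pauli measurements for low-rank quantum state tomography,'' arXiv:2411.04452, 2024.

\bibitem{Review} Z. Qin, M. B. Wakin and Z. Zhu, ``Statistical and algorithmic foundations of probing quantum systems with compressive measurements: A review,'' arXiv:2605.27191, 2026.

\bibitem{Talagrand} M. Talagrand, ``Concentration of measure and isoperimetric inequalities in product spaces,'' \emph{Publ. Math. IH\'ES}, vol. 81, 1995.

\bibitem{Tropp} J. A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol. 8, 2015.

\bibitem{Tu} S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht, ``Low-rank solutions of linear matrix equations via Procrustes flow,'' ICML, 2016.

\end{thebibliography}

\end{document}
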